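\documentclass[11pt]{article}
\usepackage[hidelinks]{hyperref}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}
\usepackage{indentfirst}

\newtheorem{cor}{Corollary}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bQ}{\mathbb{Q}}
\newcommand{\tw}{\tilde{w}}
\newcommand{\tb}{\tilde{b}}
\DeclareMathOperator{\Span}{span}

\title{\textbf{A Short Proof of the Linear Independence\\ of Neurons of Arbitrary Depth and Width}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
L.~Zhang showed that there is an analytic activation for which the neurons in a layer of any fully-connected network are linearly dependent only for trivial reasons. We prove this theorem with the activation $(1+x)e^{x^2}$, by an induction whose step is a single inequality. A separate dimension count shows that almost every perturbation of a given analytic activation, in an explicit family, has the same property. This recovers the accompanying genericity results, for all network structures and all parameters at once.
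\end{abstract}

\section{Introduction}

Linear relations among neurons govern how a neural network (NN) can represent one function in several ways, and so they enter the study of identifiability and of loss landscapes \cite{Fefferman,Simsek}. The question considered here is:

\begin{center}
\textit{Is there an analytic activation for which, at every depth and width,\\ the neurons of a layer satisfy no linear relations except the unavoidable ones?}
\end{center}

A relation is unavoidable in three situations:
\begin{itemize}
\item[(a)] one of the neurons is identically zero;
\item[(b)] two of the neurons are constant;
\item[(c)] two of the neurons have the same pre-activation.
\end{itemize}
The main theorem of Zhang \cite[Theorem 4.1]{Zhang} gives a positive answer, in the form of a criterion on weights and biases. Its proof uses an activation with two different doubly exponential tails. It reduces to one input variable, proves three propositions on functions of ordered growth, and then orders the neurons and their logarithms layer by layer, with cases for the signs of the weights. The genericity results \cite[Propositions 4.1 and 4.2]{Zhang} also use analytic bump functions and o-minimality.

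For two-layer networks, results of this kind are older; see \cite{Ito,Simsek}. For deep networks, the closest work preceding \cite{Zhang} is that of Vla\v{c}i\'c and B\"olcskei \cite[Theorem 2]{VB}. Extending Fefferman's analysis of complex singularities \cite{Fefferman}, they construct meromorphic activations for which non-isomorphic networks without repeated neurons give linearly independent functions. Their activations can uniformly approximate any piecewise $C^1$ function whose derivative is integrable and of bounded variation. The proof combines analytic continuation, Kronecker's theorem and several constructions on network graphs. More recently, Kohn, Marchetti, Massarenti and Mella \cite{KMMM} and Chang and Hendi \cite{CH} treated polynomial activations. In particular, \cite[Example 2.7]{KMMM} derives explicit examples from the Newman--Slater theorem on powers of polynomials. There the activation must depend on the width, since the first-layer neurons of a polynomial activation span a finite-dimensional space.

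We keep Zhang's idea of studying growth at infinity, but we never order the neurons. The induction carries only one fact: \emph{a linear combination of neurons is either constant or diverges along a fixed curve}. Applied to $u+v$ and $u-v$, this keeps $|u|$ and $|v|$ a fixed distance apart whenever $u\ne\pm v$ are pre-activations. The factor $e^{x^2}$ turns this gap into a dominant term, and the factor $1+x$ distinguishes $u$ from $-u$. Dominant-term arguments are classical \cite{Hardy}, and $e^{x^2}$ itself appears in \cite[Section 5.2]{Zhang} for two-layer neurons.

Figure \ref{fig:overview} shows how the paper is arranged. The proof of the main theorem consists of Lemma \ref{lem:growth} and the linear algebra under Theorem \ref{thm:main}, and it quotes no other result. Lemma \ref{lem:random} is needed only for genericity.

\begin{figure}[ht]
\[
\begin{array}{ccc}
\boxed{\text{Lemma \ref{lem:growth}: growth estimate}} & \longrightarrow & \boxed{\text{Theorem \ref{thm:main}: main theorem}}\\[8pt]
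\boxed{\text{Lemma \ref{lem:random}: dimension count}} & \longrightarrow & \boxed{\text{Proposition \ref{prop:generic}(b): density}}
\end{array}
\]
\caption{The two arguments, which are independent of each other.}
\label{fig:overview}
\end{figure}

\section{Notations and Assumptions}

An activation is a function $\sigma:\bR\to\bR$, and analytic means real analytic. We write $\sigma(u)$ for $\sigma\circ u$. The words constant, distinct and linearly independent refer to functions of the input $z$ on all of $\bR^d$. For an integer $S\ge0$, put $\|f\|_S=\sup_{x\in\bR}\sum_{s=0}^S|f^{(s)}(x)|$.

\begin{defn}[Fully-connected NN]
Let $L\ge2$, and let $m_0=d,m_1,\dots,m_{L-1},m_L=1$ be positive integers. Given a parameter $\theta=(w^{(l)}_{jk},b^{(l)}_j)$, set $H^{(0)}_k(z)=z_k$ and define pre-activations and neurons, for $1\le j\le m_l$, by
\[
u^{(l)}_j=\sum_{k=1}^{m_{l-1}}w^{(l)}_{jk}H^{(l-1)}_k+b^{(l)}_j\quad(1\le l\le L),
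\qquad
H^{(l)}_j=\sigma\big(u^{(l)}_j\big)\quad(1\le l<L).
\]
The output is $H=u^{(L)}_1$. An NN without bias is one in which every $b^{(l)}_j$ is zero.
\end{defn}

\begin{defn}[Reduced parameters]
Fix $\theta$ and $1\le l\le L$. List the non-constant functions among the $H^{(l-1)}_k$, without repetition, as $f_1,\dots,f_m$, where $m\ge0$. The reduced weight and reduced bias of the $j$-th unit of layer $l$ are
\[
\tw_j=\Bigg(\sum_{k:\,H^{(l-1)}_k=f_i}w^{(l)}_{jk}\Bigg)_{i=1}^m,
\qquad
\tb_j=b^{(l)}_j+\sum_{k:\,H^{(l-1)}_k\ \mathrm{constant}}w^{(l)}_{jk}H^{(l-1)}_k .
\]
Thus
\begin{equation}\label{eq:reduced}
u^{(l)}_j=\sum_{i=1}^m\tw_{ji}f_i+\tb_j .
\end{equation}
\end{defn}

\begin{remark}
When the non-constant neurons of layer $l-1$ are distinct, the $(\tw_j,\tb_j)$ are exactly the vectors in \cite[Theorem 4.1]{Zhang}. Distinctness is tacit in that statement and is used in its proof. Without it, equal neurons have to be merged: if $H^{(l-1)}_1=H^{(l-1)}_2$, then the weights $(1,0)$ and $(0,1)$ with a common bias give the same neuron for every $\sigma$. The same merging is used in the proof of \cite[Theorem 4.3]{Zhang}. It lets us state the theorem for every $\theta$.
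\end{remark}

\begin{defn}[Separating activation]\label{def:sep}
Let $V_0$ be the space of affine functions on $\bR^d$, and let
\[
V_{l+1}=\Span\big(\{1\}\cup\{\sigma(u):u\in V_l\}\big).
\]
We call $\sigma$ separating if, for all $d\ge1$, $l\ge0$ and all distinct non-constant $u_1,\dots,u_n\in V_l$, the functions $1,\sigma(u_1),\dots,\sigma(u_n)$ are linearly independent.
\end{defn}

This is the analogue of the property studied for polynomials in \cite{KMMM}. Every pre-activation $u^{(l)}_j$ lies in $V_{l-1}$. Adding a constant to $\sigma$ changes neither the spaces $V_l$ nor the property of being separating. Two non-examples explain our choice of activation.
\begin{itemize}
\item[(a)] The activation $e^{x^2}$ fails because it takes the same value at $u$ and $-u$.
\item[(b)] The activation $(1+x)e^x$ fails because all its translates lie in $\Span\{e^x,xe^x\}$.
\end{itemize}

\section{Preparing Lemmas}

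\subsection{Growth along a Curve}

\begin{lemma}[An explicit separating activation]\label{lem:growth}
The activation $\sigma(x)=(1+x)e^{x^2}$ is separating. So is its sum with any bounded function.
\end{lemma}

\begin{proof}
In all limits and estimates, functions on $\bR^d$ are evaluated at $(t,t^2,\dots,t^d)$ with $t\to+\infty$. We prove by induction on $l$ that
\begin{equation}\label{eq:P}
|u|\to\infty\quad\text{for every non-constant }u\in V_l .
\end{equation}
For $l=0$ this holds because $u$ becomes a non-constant polynomial in $t$.

Assume \eqref{eq:P} for $V_l$. Let $F=\sum_{j=1}^na_j\sigma(u_j)$, where $n\ge1$, the $u_j\in V_l$ are distinct and non-constant, and the $a_j$ are non-zero. It suffices to show that $|F|\to\infty$. Indeed, no such $F$ is then constant, which is the required linear independence. Moreover, every non-constant element of $V_{l+1}$ is such an $F$ plus a constant, so \eqref{eq:P} follows for $V_{l+1}$.

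Collect the terms with opposite arguments, using
\[
a\,\sigma(v)+a'\sigma(-v)=\big((a+a')+(a-a')v\big)e^{v^2}+O(1),
\]
with $a'=0$ if $-v$ does not occur. This gives
\[
F=\sum_{k=1}^r(\alpha_k+\beta_kv_k)\,e^{v_k^2}+O(1),
\]
where the $v_k$ are among the $u_j$, $(\alpha_k,\beta_k)\ne(0,0)$, and $v_i\ne\pm v_k$ for $i\ne k$. The functions $\alpha_k+\beta_kv_k$ and $v_i\pm v_k$ ($i\ne k$) are non-zero elements of $V_l$. By \eqref{eq:P}, each is a non-zero constant or diverges. So there is $\delta>0$ such that, for all large $t$,
\[
|\alpha_k+\beta_kv_k|\ge\delta,
\qquad
\big||v_i|-|v_k|\big|=\min\{|v_i-v_k|,|v_i+v_k|\}\ge\delta\quad(i\ne k).
\]
Let $R=\max_k|v_k|$, which tends to infinity by \eqref{eq:P}. For each large $t$, one $|v_k|$ equals $R$ and all the others are at most $R-\delta$. Hence, with $C$ independent of $t$,
\[
|F|\ \ge\ \delta e^{R^2}-CR\,e^{(R-\delta)^2}
\ =\ e^{R^2}\big(\delta-CR\,e^{\delta^2-2\delta R}\big)\ \longrightarrow\ \infty. \qedhere
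\]
\end{proof}

\subsection{Random Perturbations of an Activation}

The next lemma rests on a familiar principle: a relation with $p$ free coefficients should not hold at $p+1$ test points. Sontag \cite{Sontag} uses such a count for the identification of analytic systems, and \cite[Theorems 2.3 and 2.5]{KMMM} count dimensions to exclude bad polynomial activations. In a deep network the pre-activations themselves depend on $\sigma$. We handle this by treating the values of the neurons as additional unknowns.

\begin{lemma}[Almost every perturbation is separating]\label{lem:random}
Let $\sigma_0:\bR\to\bR$ be analytic, and let $0<c_s\le1/s!$ for $s\ge0$. Give $T=\prod_{s\ge0}[-c_s,c_s]$ the product of the uniform probability measures. Then the analytic activation
\[
\sigma_\tau(x)=\sigma_0(x)+e^{-x^2}\sum_{s\ge0}\tau_sx^s
\]
is separating for almost every $\tau\in T$.
\end{lemma}

\begin{proof}
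Suppose that $\sigma=\sigma_\tau$ is not separating, as witnessed by a finite set $U_l\subset V_l$ of non-constant functions. For $i=l-1,\dots,0$, choose a finite set $U_i\subset V_i$ of non-constant functions with $U_{i+1}\subset\Span(\{1\}\cup\sigma(U_i))$. List the elements of $U_0,\dots,U_l$ in this order, skipping repetitions, as $u_1,u_2,\dots$. The sequence $1,\sigma(u_1),\sigma(u_2),\dots$ is linearly dependent, so some $\sigma(u_n)$ lies in the span of its predecessors. Thus there are affine functions $A_1,\dots,A_n,B$ with
\begin{align}
u_k&=A_k\big(z,\sigma(u_1),\dots,\sigma(u_{k-1})\big)\qquad(1\le k\le n),\label{eq:chain}\\
\sigma(u_n)&=B\big(z,\sigma(u_1),\dots,\sigma(u_{n-1})\big).\label{eq:relation}
\end{align}
Their coefficients form a vector $\eta\in\bR^p$, where $p$ depends only on $d$ and $n$.

There are points $z^1,\dots,z^{p+1}\in\bQ^d$ for which the $K=n(p+1)$ numbers $x_{ki}=u_k(z^i)$ are distinct. Indeed, the $u_k$ are distinct and non-constant, so the difference of two of these numbers is a non-zero analytic function of $(z^1,\dots,z^{p+1})$. Each difference is therefore non-zero on a dense open set.

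There are countably many choices of $d$, $n$ and rational points, so we fix one. Let $E$ be the set of $\tau$ for which some $\eta\in\bR^p$ has the following property: with the $u_k$ defined by \eqref{eq:chain}, the $x_{ki}$ are distinct and \eqref{eq:relation} holds at every $z^i$. It suffices to show that $E$ is null. Since $\sigma_\tau(x)$ is continuous in $(\tau,x)$, the pairs $(\tau,\eta)$ in question form the intersection of an open and a closed subset of $T\times\bR^p$. This is a countable union of compact sets, so its projection $E$ is measurable.

Now fix $\tau_s$ for all $s\ge K$. For a pair $(\tau,\eta)$ as above, put $y_{ki}=\sigma_\tau(x_{ki})$. By \eqref{eq:chain} and \eqref{eq:relation}, all the $x_{ki}$ and $y_{ki}$ are fixed polynomial functions of
\[
\xi=\big(\eta,\ (y_{ki})_{k<n,\ i\le p+1}\big)\in\bR^{p+(n-1)(p+1)}=\bR^{K-1}.
\]
The $K$ equations $\sigma_\tau(x_{ki})=y_{ki}$ read
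\[
\sum_{s<K}\tau_sx_{ki}^s=e^{x_{ki}^2}\big(y_{ki}-\sigma_0(x_{ki})\big)-\sum_{s\ge K}\tau_sx_{ki}^s .
\]
This is a Vandermonde system for $(\tau_0,\dots,\tau_{K-1})$. On the open set of $\xi$ where the $x_{ki}$ are distinct, its unique solution is a smooth function of $\xi$. Our slice of $E$ therefore lies in the image of an open subset of $\bR^{K-1}$ under a smooth map into $\bR^K$, and so has Lebesgue measure zero. By Fubini's theorem, $E$ is null.
\end{proof}

\section{Theory of General Neurons}

We now pass from functions to parameters. The case $l=L-1$ of the following statement is \cite[Theorem 4.1]{Zhang}.

\begin{thm}[Linear independence of fully-connected neurons]\label{thm:main}
Let $\sigma(x)=(1+x)e^{x^2}$, or let $\sigma$ be any other separating activation. Consider a fully-connected NN, with or without bias, with any input dimension, depth, widths and parameter. For $1\le l\le L-1$, the neurons $H^{(l)}_1,\dots,H^{(l)}_{m_l}$ are linearly independent if and only if both of the following hold:
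\begin{itemize}
\item[(a)] the vectors $(\tw_j,\tb_j)$, $1\le j\le m_l$, are distinct;
\item[(b)] at most one $j$ has $\tw_j=0$, and for such a $j$ the constant $H^{(l)}_j=\sigma(\tb_j)$ is non-zero.
\end{itemize}
\end{thm}

\begin{proof}
If (a) fails, two neurons are equal by \eqref{eq:reduced}. If (b) fails, two neurons are constant or one is zero. In each case the neurons are dependent.

For the converse, recall that $(1+x)e^{x^2}$ is separating by Lemma \ref{lem:growth}. The functions $1,f_1,\dots,f_m$ in \eqref{eq:reduced} are linearly independent: for $l=1$ the $f_i$ are the coordinates, and for $l\ge2$ they are obtained by applying $\sigma$ to distinct non-constant elements of $V_{l-2}$. So (a) says that the pre-activations $u^{(l)}_j\in V_{l-1}$ are distinct, and $u^{(l)}_j$ is constant exactly when $\tw_j=0$. Since $\sigma$ is separating, the neurons with $\tw_j\ne0$, together with $1$, are linearly independent. By (b), at most one neuron remains, and it is a non-zero multiple of $1$.

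The biases were arbitrary, so NNs without bias are included.
\end{proof}

This completes the proof of the main theorem. The rest of the section recovers the statements about vanishing networks and generic activations that accompany it in \cite{Zhang}.

\begin{cor}[Networks that vanish identically]\label{cor:zero}
If $\sigma$ is separating, then $H\equiv0$ if and only if the reduced weight and reduced bias of the output layer are zero.
\end{cor}

\begin{proof}
Use \eqref{eq:reduced} with $l=L$. As in the preceding proof, $1,f_1,\dots,f_m$ are linearly independent.
\end{proof}

These are the equations imposed on the output layer in the minimal zero set of \cite[Definition 4.1(c)]{Zhang}.

\begin{prop}[Separating activations are generic]\label{prop:generic}
Let $S\ge0$ be an integer.
\begin{itemize}
\item[(a)] Among analytic functions, and among $C^S$ functions, the separating activations have non-empty interior with respect to $\|\cdot\|_S$.
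\item[(b)] For every $\sigma_0\in C^S(\bR)$ and $\varepsilon>0$, there is a separating analytic $\sigma$ with $\|\sigma-\sigma_0\|_S<\varepsilon$ and $\sigma(0)=\sigma_0(0)$.
\end{itemize}
\end{prop}

\begin{proof}
(a) By Lemma \ref{lem:growth}, every function at finite distance from $(1+x)e^{x^2}$ is separating.

(b) Choose an analytic $\sigma_1$ with $\|\sigma_1-\sigma_0\|_S<\varepsilon/4$. If $\sigma_0$ is analytic, take $\sigma_1=\sigma_0$. Otherwise use Whitney's approximation theorem \cite[Lemma 6]{Whitney}, by which every $C^S$ function on $\bR$ is arbitrarily close in $\|\cdot\|_S$ to an analytic function. Next choose $0<c_s\le1/s!$ with $\sum_sc_s\|x^se^{-x^2}\|_S<\varepsilon/4$. Lemma \ref{lem:random}, applied to $\sigma_1$, gives a separating analytic $\sigma_\tau$ with $\|\sigma_\tau-\sigma_0\|_S<\varepsilon/2$. Take $\sigma=\sigma_\tau+\sigma_0(0)-\sigma_\tau(0)$.
\end{proof}

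\begin{remark}
With Corollary \ref{cor:zero}, this recovers \cite[Propositions 4.1 and 4.2]{Zhang}. In those propositions, approximation on the whole line is obtained for a fixed network structure and under a growth condition on $\sigma_0$. In addition, either the parameters stay bounded and away from the minimal zero set, or there are no biases and $\sigma_0(0)=0$. Part (b) needs none of these restrictions.
\end{remark}

\subsection{Activations Vanishing at the Origin}

Without biases, the parameters with zero output have the linear structure found in \cite[Theorem 4.3]{Zhang}. We deduce it by the same grouping of neurons as is used there.

\begin{cor}
Let $\sigma$ be separating with $\sigma(0)=0$, for example $\sigma(x)=(1+x)e^{x^2}-1$. For an NN without bias, $\{\theta:H\equiv0\}$ is a finite union of linear subspaces that depend only on $m_0,\dots,m_L$.
\end{cor}

\begin{proof}
A \emph{pattern} is a partition of the indices of each layer $l$ into a possibly empty class $I^l_0$ and non-empty classes $I^l_1,I^l_2,\dots$. We require that layer $0$ is split into singletons with $I^0_0=\emptyset$, and that $I^L_0=\{1\}$. To each of the finitely many patterns, attach the linear space $W$ of those $\theta$ for which, for every $1\le l\le L$, the vector
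\begin{equation}\label{eq:pattern}
\Big(\sum_{k\in I^{l-1}_i}w^{(l)}_{jk}\Big)_{i\ge1}
\end{equation}
depends only on the class of $j$ and is zero for $j\in I^l_0$. If $\theta\in W$, induction on $l$ shows that the $u^{(l)}_j$ agree within each class and vanish for $j\in I^l_0$. In particular $H\equiv0$.

Conversely, suppose $H\equiv0$. All neurons vanish at $z=0$, so all constant neurons and all reduced biases are zero. In each hidden layer, let $I^l_0$ index the zero neurons and group the others by equality. Then \eqref{eq:pattern} is $\tw_j$. By the proof of Theorem \ref{thm:main}, a neuron is zero exactly when $\tw_j=0$, and different non-zero reduced weights give different neurons. The reduced weight of the output is zero by Corollary \ref{cor:zero}. So $\theta$ lies in the space $W$ of this pattern.
\end{proof}

\section{Discussion and Conclusion}

The proof of the main theorem is short because its induction hypothesis concerns a whole vector space. It applies to sums and differences of pre-activations at no extra cost, so differences in weights, in biases and in signs are all handled by the same gap $\delta$. For genericity, Lemma \ref{lem:random} perturbs the given activation directly, which removes the need to join it to a rapidly growing one.

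Lemma \ref{lem:random} does not decide whether a particular activation is separating. Sigmoid and Tanh are not, because of their reflection symmetry. The results on these specific activations in \cite[Section 5]{Zhang} are separate from the main theorem, and we have not reproved them.

\begin{thebibliography}{99}

\bibitem{CH} X.~Chang and Y.~Hendi. Linear independence of polynomial compositions with bounded input degree. arXiv:2610.20825, 2026.

\bibitem{Fefferman} C.~Fefferman. Reconstructing a neural net from its output. \emph{Rev. Mat. Iberoamericana} 10 (1994), 507--555.

\bibitem{Hardy} G.~H. Hardy. \emph{Orders of Infinity}. Cambridge University Press, 1910.

\bibitem{Ito} Y.~Ito. Nonlinearity creates linear independence. \emph{Adv. Comput. Math.} 5 (1996), 189--203.

\bibitem{KMMM} K.~Kohn, G.~L. Marchetti, A.~Massarenti and M.~Mella. Linear independence of polynomial compositions and identifiability of deep neural networks. arXiv:2608.27113, 2026.

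\bibitem{Simsek} B.~\c{S}im\c{s}ek, F.~Ged, A.~Jacot, F.~Spadaro, C.~Hongler, W.~Gerstner and J.~Brea. Geometry of the loss landscape in overparameterized neural networks: symmetries and invariances. \emph{Proceedings of ICML}, 2021.

\bibitem{Sontag} E.~D. Sontag. For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. \emph{J. Nonlinear Sci.} 12 (2002), 553--583.

\bibitem{VB} V.~Vla\v{c}i\'c and H.~B\"olcskei. Neural network identifiability for a family of sigmoidal nonlinearities. \emph{Constr. Approx.} 55 (2022), 173--224. arXiv:1906.06994.

\bibitem{Whitney} H.~Whitney. Analytic extensions of differentiable functions defined in closed sets. \emph{Trans. Amer. Math. Soc.} 36 (1934), 63--89.

\bibitem{Zhang} L.~Zhang. Linear independence of generalized neurons and related functions. arXiv:2410.03693, 2024.

\end{thebibliography}

\end{document}
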